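# Asymptotically Sharp Communication–Computation Tradeoffs for Universal Data and Task Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A master distributes $n$ files among $N$ workers, who must evaluate a set $\mathbf X$ of subfunctions, each depending on $d$ files. Maheri, Namboodiri and Elia gave a file placement, blind to $\mathbf X$, with at most $4e\,n/N^{1/d}$ files per worker. Its computation load is within a factor $5$ of the ideal with high probability, provided that $\mathbf X$ is random and not too sparse and $N\le(0.9\sqrt{n/d})^d$.

For fixed $d\ge2$ and $\delta>1$, we determine the cost of a single placement that keeps the load within a factor $\delta$ for *every* $\mathbf X$ of density at least $\varphi$. Let $K=n(\rho/N)^{1/d}$, where $\rho\ge1$ is an explicit interpolation of $\log_\delta(1/\varphi)$. The optimal number of files per worker is $(1+o(1))K$ whenever $1/\varphi\ll K\ll n$. It is of order $\min\{n,K+1/\varphi\}$ whenever density $\varphi$ gives at least $\max\{1,2/(\delta-1)\}$ subfunctions per worker.

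For fixed $d$ and growing $N=o(n^d)$, we also reduce both constants $4e$ and $5$ to $1+o(1)$ for random $\mathbf X$ with $\omega(\log n)$ subfunctions per worker. In the same range of $N$, a placement that depends on $\mathbf X$ achieves the constant $1+o(1)$ with perfect balance for every $\mathbf X$.

## I. Introduction

The speed of a distributed computation depends on how much data each worker receives and on how evenly the work is shared. Replicating data gives more freedom in scheduling, but it puts more traffic on the links from the master. We study this tension for functions that decompose into subfunctions of $d$ files each, such as covariance and kernel computations.

*Task and data assignment for $d$-wise computations.* Maheri, Namboodiri and Elia [1] measure communication by the largest number $\pi_{\mathbf X}$ of files at a worker. They measure computation by the ratio $\delta_{\mathbf X}$ of the largest load to the ideal load. Write
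$$M=\binom nd,\qquad \kappa=\frac{n}{N^{1/d}}.$$
Their main theorem places the optimal communication cost of a set of $\varphi M$ subfunctions in $[\varphi^{1/d}\kappa,\,4e\kappa]$. Their Interweaved-Cliques (IC) design attains the upper bound without knowing $\mathbf X$. It has $\delta_{\mathbf X}\le5$ with probability at least $1-1/n$ when $\mathbf X$ is sampled independently at rate $\varphi$ and
$$d\le \frac n{32},\qquad N\le\Big(0.9\sqrt{n/d}\Big)^d,\qquad \varphi\ge\varphi_{\min}=\frac{96N\ln(2Nn)}{M-2^{d+2}N}.$$
The task sets of actual functions need not be random. This leaves open what a reusable placement must cost if it is to balance all of them.

*Connection to designs and edge partitioning.* The companion paper [2] observes that Steiner systems give optimal allocations for the restricted parameters at which they exist. For $d=2$, Yakunin, Kupavskii, Sushin and Moiseev [3] obtain almost balanced partitions with the optimal constant for the *average* number of files per worker, when $N^4\log N=o(n)$ and $N^2=o(|\mathbf X|)$. They also prove a matching converse for pseudorandom graphs.

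### A. Brief Summary of Main Results

Theorem 1, our main result, replaces the guarantee for a random task set by a guarantee for all task sets above a given density at once, with a matching converse. Theorem 2 obtains perfect balance for every $\mathbf X$ when the placement may depend on $\mathbf X$. Theorem 3 gives the sharp constants in the random model of [1]. All asymptotic statements are for fixed $d$.

### B. Traits of the Design and Sources of the Ideas

Our placement consists of several layers. Each layer gives the files new labels and distributes them according to a near-optimal design on the labels. The difficulty is that exponentially many sets of workers must be controlled, and $N$ may far exceed the number of files whose labels we can randomize. We therefore prove an inequality for single files, in a form that passes to $d$-tuples with no further randomness.

Several ingredients come from earlier work.

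- The designs come from the theorems of Rödl [4] and Pippenger [5]. The second is used to round a fractional packing, in the spirit of [6].
- Testing a placement against a random set of workers is the standard lower-bound method for dispersers [7]. Related confinement bounds appear in [8].
- Treating one coordinate at a time resembles extraction from block sources [9].
- Theorem 2 adapts Walker's alias method [10]. It uses random labels and a separate treatment of high degrees, as do [3] and [11].

### C. Paper Organization and Notation

Section II defines the problem and Section III states the results. Section IV gives the constructions, Section V compares them with earlier ones, and Section VI concludes. The appendices contain the proofs of the lemmas and the converses.

We write $\mathbf A_{n,d}=\binom{[n]}d$ and call its elements *tuples*. We put $(m)_d=m(m-1)\cdots(m-d+1)$. Averages $\mathbb E$ over finite sets are uniform. A labeling $V\to[Q]$ is *balanced* if all labels are used equally often. In asymptotic arguments, inequalities are asserted for all sufficiently late terms of the parameter sequence.

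## II. Problem Statement and Setup

Let $n\ge d\ge2$. A *placement* gives each worker $b\in[N]$ a set $S_b\subseteq[n]$, and its *cost* is $\max_b|S_b|$. Worker $b$ *holds* the tuples contained in $S_b$. An *assignment* of a nonempty $\mathbf X\subseteq\mathbf A_{n,d}$ is a partition $\mathbf\Phi_1,\dots,\mathbf\Phi_N$ of $\mathbf X$ in which worker $b$ holds every tuple of $\mathbf\Phi_b$. Its computation cost is
$$\delta_{\mathbf X}=\frac{\max_b|\mathbf\Phi_b|}{\lceil|\mathbf X|/N\rceil}.$$
As in [1], $\pi^\star_{\mathbf X}$ is the least cost of a placement under which $\mathbf X$ has an assignment.

**Definition 1.** Let $0<\varphi\le1$ and $\delta>1$. A placement is *$(\varphi,\delta)$-universal* if every $\mathbf X$ with $|\mathbf X|\ge\varphi M$ has an assignment with $\delta_{\mathbf X}\le\delta$. The least cost of such a placement is $\pi^{\mathrm u}(\varphi,\delta)$.

For $x=j+\theta$ with $j$ an integer and $0\le\theta<1$, put
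$$F_\beta(x)=(1-\theta)\beta^j+\theta\beta^{j+1}.$$
For $0<\beta<1$, this function of $x$ is convex, decreasing and at least $\beta^x$. Define
$$\rho(\varphi,\delta)=\min\{x\ge1: F_{1/\delta}(x)\le\varphi\}.$$
The function $\rho$ is continuous, equals $1$ exactly when $\varphi\ge1/\delta$, and satisfies
$$\log_\delta(1/\varphi)\le\rho(\varphi,\delta)\le1+\log_\delta(1/\varphi).\tag{1}$$

## III. Main Results

**Theorem 1 (one placement for all task sets).** *Fix $d\ge2$ and $\delta>1$. Let $\rho=\rho(\varphi,\delta)$ and $K=n(\rho/N)^{1/d}$.*

*(a) If $n,N,\varphi$ vary so that $K/n\to0$ and $\varphi K\to\infty$, then*
$$\pi^{\mathrm u}(\varphi,\delta)=(1+o(1))\,\rho^{1/d}\frac n{N^{1/d}}.$$

*(b) There are $c_1,c_2>0$, depending only on $d$ and $\delta$, such that whenever $\varphi M/N\ge\max\{1,2/(\delta-1)\}$,*
$$c_1\min\{n,K+1/\varphi\}\le\pi^{\mathrm u}(\varphi,\delta)\le c_2\min\{n,K+1/\varphi\}.$$

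*Proof.* The upper bounds are proved in Sections IV-A to IV-C, and the lower bounds in Appendix B-A. ∎

**Corollary 1.** *Fix $d,\delta,\varphi$, and let $N\to\infty$ with $N=o(n^d)$. Then $\pi^{\mathrm u}(\varphi,\delta)/\kappa\to\rho^{1/d}$. In particular, universality is possible at cost $(1+o(1))\kappa$ if and only if $\varphi\ge1/\delta$.*

*Proof.* Both hypotheses of Theorem 1(a) hold. ∎

**Theorem 2 (perfect balance for each task set).** *Every nonempty $\mathbf X\subseteq\mathbf A_{n,d}$ has a placement, depending on $\mathbf X$, and an assignment with $\delta_{\mathbf X}=1$, at the following costs.*

*(a) For all $n,d,N$, the cost is at most $2e\kappa+2d$. This is at most $4e\kappa$ when $N\le M$.*

*(b) For fixed $d$ and $N\to\infty$ with $N=o(n^d)$, the cost is at most $(1+o(1))\kappa$, uniformly in $\mathbf X$.*

*Proof.* See Section IV-D. ∎

The constant in (b) is optimal, since $\mathbf X=\mathbf A_{n,d}$ needs cost at least $\kappa$ by [1].

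**Theorem 3 (random task sets).** *Fix $d$, and let $N\to\infty$ with $N=o(n^d)$. Let $\mathbf X$ contain each tuple independently with probability $\varphi$, and put $\mu=\varphi M/N$.*

*(a) There is a placement of cost $(1+o(1))\kappa$, depending only on $n,d,N$, with the following property. If $\mu\ge3\ln(2Nn)$, then with probability at least $1-1/n$ there is an assignment with*
$$\delta_{\mathbf X}\le1+\sqrt{3\ln(2Nn)/\mu}+o(1).$$

*(b) If $\varphi\kappa^{d-1}/\ln N\to\infty$, then $\pi^\star_{\mathbf X}=(1+o(1))\kappa$ with probability tending to $1$.*

*Proof.* See Appendix B-B. ∎

## IV. Achievable Scheme: Layered Designs

We use two published results.

**Rödl's theorem [4].** Fix $m>d$ and let $Q\to\infty$. There is a family of $(1+o(1))\binom Qd/\binom md$ subsets of $[Q]$ of size $m$, called *blocks*, that covers every $d$-subset at least once. There is also such a family that covers every $d$-subset at most once.

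**Pippenger's theorem [5].** For every $k\ge2$ and $\xi>0$ there is $\zeta_0>0$ such that the following holds for large $D_0$. A $k$-uniform hypergraph with all degrees in $(1\pm\zeta_0)D_0$, and all pair degrees at most $\zeta_0D_0$, has a matching that misses at most a fraction $\xi$ of its vertices.

For a set $B$ of workers, let $\mathbf A_B$ be the set of tuples *confined* to $B$, meaning that no worker outside $B$ holds them. Universality follows from bounds on these sets.

**Lemma 1.** *Let $1\le\delta'<\delta$ and $\varphi M/N\ge1/(\delta-\delta')$. If $|\mathbf A_B|\le\delta'\varphi M|B|/N$ whenever $|B|<N/\delta'$, then the placement is $(\varphi,\delta)$-universal.*

The next lemma supplies the labels.

**Lemma 2.** *Fix $\lambda\in(1,2]$. Let integers $Q,w,r\ge2$ and a real $\gamma\in(0,1]$ vary so that*
$$Q\to\infty,\qquad \gamma w\to\infty,\qquad \ln(1/\gamma)=O(r),\qquad r=O(\ln w).$$
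*Then a set $V$ of size $Qw$ eventually has balanced labelings $a_1,\dots,a_r:V\to[Q]$ such that, for all $f_1,\dots,f_r:[Q]^d\to[0,1]$,*
$$\mathbb E_{v\in V^d}\prod_{i=1}^r f_i\big(a_i(v_1),\dots,a_i(v_d)\big)\le\lambda^{dr}\prod_{i=1}^r\alpha_i+2^d\gamma\bar\alpha,\tag{2}$$
*where $\alpha_i=\mathbb Ef_i$ and $\bar\alpha=\frac1r\sum_i\alpha_i$.*

Assume now the hypotheses of Theorem 1(a). They give $\rho=o(N)$. Since $M\ge(n/d)^d$ and $\varphi\rho$ is bounded, they also give
$$\frac{\varphi M}N\ge\frac{(\varphi K)^2}{d^d\,\varphi\rho}\to\infty.\tag{3}$$
By passing to subsequences, we may assume that $\varphi$ converges.

### A. Case 1: $\varphi\to0$

Fix $\lambda\in(1,2]$ with $\Delta=\delta/\lambda^{d+2}>1$. Set
$$\gamma=\varphi/2^{d+3},\qquad r=1+\lceil\log_\Delta(1/\gamma)\rceil.$$
By (1), $r=(1+o(1))\rho\ln\delta/\ln\Delta=o(N)$.

Fix $m>d$ with $m^d/(m)_d<\sqrt\lambda$. Let $Q$ be the largest integer with $r\sqrt\lambda\,(Q/m)^d\le N$. Then $Q\to\infty$ and $(m/Q)^d\le\lambda r/N$. By Rödl's theorem, at most $N/r$ blocks cover all $d$-subsets of $[Q]$.

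Put $w=\lceil n/Q\rceil=\Theta(K)$. Since $\varphi K\to\infty$, we have $\gamma w\to\infty$ and $r=O(\ln w)$. So Lemma 2 applies to $V=[Qw]\supseteq[n]$.

For each layer $i\in[r]$ and each block $H$, one worker receives the files $v$ with $a_i(v)\in H$. Any remaining workers receive nothing. The cost is at most
$$mw\le(1+o(1))\Big(\frac{\lambda\ln\delta}{\ln\Delta}\Big)^{1/d}K.\tag{4}$$

Let $|B|=\beta N$ with $\beta<\lambda/\delta$. Let $f_i$ be the indicator of the union of the sets $H^d$ over the layer-$i$ workers in $B$. Then
$$\bar\alpha\le\frac{|B|}r\Big(\frac mQ\Big)^d\le\lambda\beta.$$
Every tuple has a holder in every layer. Hence each ordering of a tuple of $\mathbf A_B$ makes the product on the left of (2) equal to $1$. Since $|V|^d\le2\,d!\,M$, (2) and the AM–GM inequality give
$$|\mathbf A_B|\le2M\big[(\lambda^{d+1}\beta)^r+2^{d+1}\gamma\beta\big].$$
As $\lambda^{d+1}\beta<1/\Delta$, the first term in the bracket is at most $2^{d+1}\beta\Delta^{1-r}\le2^{d+1}\gamma\beta$. Therefore $|\mathbf A_B|\le\varphi M\beta$.

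Lemma 1 with $\delta'=\delta/\lambda$ shows that the placement is universal. Letting $\lambda\downarrow1$ in (4) finishes this case.

### B. Case 2: $\varphi\to\varphi_0>0$

Now $\rho$ is bounded, so rounding it up to a whole number of layers would lose a constant factor. Instead, each layer will omit some tuples, and no tuple will be omitted twice.

Fix $\delta_1\in(1,\delta)$ and $\varepsilon\in(0,1/4)$ with $\delta'=\delta_1/(1-\varepsilon)^4<\delta$. Write $\rho_1=\rho(\varphi_0,\delta_1)=j+\theta$, with $j\ge1$ an integer and $0\le\theta<1$. Put
$$r=j+1,\qquad p=\frac{1-\theta}r,\qquad t=\Big\lceil\frac{2\rho_1}{\varphi_0}\Big\rceil,\qquad \eta=\frac{\varepsilon^2\varphi_0}{2t\delta_1}.$$
Then $p\le1/2$ and $r(1-p)=\rho_1$.

The files will be divided into $C$ classes. Below, $\sigma$ and $H$ range over the $d$-subsets and the $m$-subsets of $[C]$. Given a coloring $\chi$ of the sets $\sigma$ with colors $0,\dots,r$, layer $i$ will omit color $i$. Define
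$$u_i(\sigma)=\frac{\mathbf 1[\chi(\sigma)\ne i]}{1-p},\qquad U_i(H)=\prod_{\sigma\subseteq H}u_i(\sigma).$$

**Lemma 3.** *Fix $m\ge2d$ and $\zeta>0$. For all large $C$ there is a coloring such that, for every $i\in[r]$:*

1. *Color $0$ has frequency $\theta\pm\zeta$, and color $i$ has frequency $p\pm\zeta$.*
2. *For every $\sigma$, $|\mathbb E_{H\supseteq\sigma}U_i(H)-u_i(\sigma)|\le\zeta$.*
3. *For all $[0,1]$-valued functions $\omega(H)$ and $g(\sigma)$,*
$$\mathbb E_H\big[\omega(H)U_i(H)\,\mathbb E_{\sigma\subseteq H}g(\sigma)\big]\le\mathbb E[\omega U_i]\,\mathbb E[u_ig]+3d/\sqrt m.$$

Choose constants $\lambda-1,\ \gamma,\ 1/m,\ \xi,\ \zeta,\ 1/C$ in this order, each sufficiently small in terms of all earlier constants. Fix a coloring from Lemma 3, and put $h=\binom md$.

Let $Q$ be the largest integer with $\rho_1Q^d\binom Cd/h\le(1-\varepsilon)N$, and put $w=\lceil n/(CQ)\rceil$. Both tend to infinity. Take $V$ and its labelings from Lemma 2, and identify the files with $n$ of the $(1+o(1))n$ elements of $[C]\times V$. Since $\binom Cd/h\le(1+\varepsilon)(C/m)^d$,
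$$\Big(\frac{mw}n\Big)^d\le\frac{1+\varepsilon+o(1)}{1-\varepsilon}\cdot\frac{\rho_1}N\le\frac{2\rho_1}N.\tag{5}$$

*Step 1: Building the layers.* Put
$$D=\binom{C-d}{m-d}(1-p)^{h-1},\qquad R=\lfloor Q^d/D\rfloor.$$
By property 2, each $\sigma$ with $\chi(\sigma)\ne i$ lies in $(1\pm\zeta)D$ sets $H$ with $U_i(H)>0$. For layer $i$, form a hypergraph with two kinds of vertices:

- *cells* $(\sigma,x)$, where $\chi(\sigma)\ne i$ and $x\in[Q]^\sigma$;
- *tokens* $(H,s)$, where $U_i(H)>0$ and $s\in[R]$.

Each token $(H,s)$ and each $y\in[Q]^H$ give an edge, consisting of the token and the $h$ cells $(\sigma,y|_\sigma)$ with $\sigma\subseteq H$. Tokens have degree $Q^m$, cells have degree $(1\pm2\zeta)Q^m$, and pair degrees are $O(Q^{m-1})$. There are at most $(CQ)^d$ vertices. By Pippenger's theorem, some matching misses at most $\xi(CQ)^d$ cells.

Each token is a worker. If it is matched through $y$, it receives the files $(k,v)$ with $k\in H$ and $a_i(v)=y_k$, of which there are at most $mw$. Otherwise it receives nothing.

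We add two kinds of extra workers, each with at most $dw$ files. Each missed cell of each layer gets a worker holding the files with its classes and labels. Each sequence of $d$ (class, label) pairs with a repeated class also gets a worker, using the labeling $a_1$. Since $r\ge2$, every tuple now has a holder.

Put $N_0=R\binom Cm(1-p)^h$ and $N_1=rN_0$. The identity $\binom Cm h=\binom Cd\binom{C-d}{m-d}$ gives $N_1=(1-\varepsilon+o(1))N$. Layer $i$ has $N_0\,\mathbb EU_i\le(1+3\zeta)N_0$ tokens. The number of extra workers is at most
$$(r\xi+d^2/C)(CQ)^d\le m^d(r\xi+d^2/C)N.$$
So at most $(1-\varepsilon/2)N$ workers have been used.

*Step 2: Counting confined tuples.* We claim that every $B$ with $\beta=|B|/N_1\le1$ satisfies
$$|\mathbf A_B|\le M\big(F_\beta(\rho_1)+\eta\big).\tag{6}$$

For $\chi(\sigma)\ne i$, let $\alpha_i(\sigma)$ be the fraction of the layer-$i$ cells over $\sigma$ that are matched to tokens in $B$. The tuples that repeat a class, or fall in a missed cell of some layer, form a fraction at most $d^2/C+d!\,r\xi+o(1)$ of all tuples.

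Consider any other tuple of $\mathbf A_B$, with class set $\sigma$. In each layer $i\ne\chi(\sigma)$, its cell is matched to a token in $B$. Apply (2) for each $\sigma$, with $f_i$ the indicator of the cells matched to $B$, and with $f_i=1$ if $i=\chi(\sigma)$. By the choice of constants,
$$\frac{|\mathbf A_B|}M\le\mathbb E_\sigma\prod_{i\ne\chi(\sigma)}\alpha_i(\sigma)+\frac\eta2.\tag{7}$$

Let $\omega_i(H)$ be the number of layer-$i$ tokens $(H,s)$ in $B$, divided by $R$. Then $N_0\,\mathbb E[\omega_iU_i]$ counts the layer-$i$ tokens in $B$. So the numbers $\beta_i=\min\{1,\mathbb E[\omega_iU_i]\}$ have average at most $\beta$. A token is matched to at most one cell over $\sigma$, and hence
$$\alpha_i(\sigma)\le\frac R{Q^d}\sum_{H\supseteq\sigma}\omega_i(H)\le(1-p)\,\mathbb E_{H\supseteq\sigma}[\omega_iU_i].$$
For every $[0,1]$-valued $g$, property 3 and the bound $\alpha_i\le1$ now give
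$$\mathbb E_\sigma\big[\mathbf 1_{\chi\ne i}\,g\,\alpha_i\big]\le\beta_i\,\mathbb E_\sigma\big[\mathbf 1_{\chi\ne i}\,g\big]+3d/\sqrt m.$$

Use this to replace $\alpha_i(\sigma)$ by $\beta_i$ in (7), for $i=1,\dots,r$ in turn, with $g$ the product of the other factors. By property 1, the expectation in (7) is at most
$$\theta\prod_i\beta_i+p\sum_{l=1}^r\prod_{i\ne l}\beta_i+(r+1)\zeta+\frac{3rd}{\sqrt m}.$$
By Maclaurin's inequality, the first two terms sum to at most $\theta\beta^r+pr\beta^{r-1}=F_\beta(\rho_1)$. The last two sum to at most $\eta/2$. This proves (6).

*Step 3: Removing the additive error.* Put
$$c=\frac{\delta_1\varphi_0M}{(1-\varepsilon)N_1}\ge\frac{\varphi_0M}N.$$
The ratio $F_\beta(\rho_1)/\beta$ is nondecreasing in $\beta$, and $F_{1/\delta_1}(\rho_1)\le\varphi_0$. So (6) gives
$$|\mathbf A_B|\le(1-\varepsilon)c|B|+\eta M\qquad\text{for }|B|\le N_1/\delta_1.$$
Among these sets, let $B^*$ maximize $|\mathbf A_B|-c|B|$. The maximum is nonnegative, so
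$$|B^*|\le\frac{\eta M}{\varepsilon c}\le\frac{\varepsilon N}{2t\delta_1}\le\frac{\varepsilon N_1}{\delta_1}.$$
Add $t$ copies of each worker in $B^*$. This uses at most $\varepsilon N/2$ further workers. Any remaining workers receive nothing.

Let $B'$ be a set of at most $(1-\varepsilon)N_1/\delta_1$ workers of the new placement, and let $B$ be its set of original workers. The tuples confined to $B'$ are of two kinds.

- Those outside $\mathbf A_{B^*}$ lie in $\mathbf A_{B\cup B^*}\setminus\mathbf A_{B^*}$, where both sets refer to the original placement. By maximality of $B^*$, there are at most $c|B|$ of them.
- Each one in $\mathbf A_{B^*}$ has a holder in $B^*$ whose $t$ copies all lie in $B'$. By (5), a worker holds at most $2\rho_1M/N\le tc$ tuples. So there are at most $c|B'\setminus B|$ of them.

Thus at most $c|B'|$ tuples are confined to $B'$. Eventually $c\le\delta'\varphi M/N$ and $(1-\varepsilon)N_1/\delta_1\ge N/\delta'$, so Lemma 1 applies. The cost is at most $mw$. Letting $\varepsilon\downarrow0$ and then $\delta_1\uparrow\delta$ in (5) completes the upper bound in Theorem 1(a).

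### C. Extension from $N'$ Workers to $N$ Workers

We deduce the upper bound in Theorem 1(b). Put $G=K+1/\varphi$, and note that $\pi^{\mathrm u}\le n$ always. If no constant $c_2$ exists, then $\pi^{\mathrm u}/G\to\infty$ along some admissible sequence of parameters.

Put $K'=\sqrt{G\pi^{\mathrm u}}$, so that $K'/n\to0$, $\varphi K'\to\infty$ and $K'/K\to\infty$. Fix $1<\delta''<\delta'=(1+\delta)/2$, and set
$$N'=\big\lceil\rho(\varphi,\delta'')(n/K')^d\big\rceil.$$
By (1), $N'=o(N)$. Part (a) gives a $(\varphi,\delta'')$-universal placement on $N'$ workers, of cost at most $2K'=o(\pi^{\mathrm u})$.

Replace each worker by $\lfloor N/N'\rfloor$ copies that share its tasks evenly. For $|\mathbf X|\ge\varphi M$, the largest load is at most
$$\left\lceil\frac{\delta''\lceil|\mathbf X|/N'\rceil}{\lfloor N/N'\rfloor}\right\rceil\le\delta'\frac{|\mathbf X|}N+1\le\delta\frac{|\mathbf X|}N.$$
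The last step uses $\varphi M/N\ge2/(\delta-1)$. We have found a universal placement of cost less than $\pi^{\mathrm u}$, a contradiction.

### D. Partition Refinement for a Given Task Set

Theorem 2 rests on the following version of the alias method. A group of tuples *uses* the files that occur in it.

**Lemma 4.** *Let $0<\xi\le1$. Suppose that $\mathbf Y$ is partitioned into $N$ groups, each using at most $\pi$ files and containing at least $(1-\xi)\lceil|\mathbf Y|/N\rceil$ tuples. Then $\mathbf Y$ has a partition into $N$ groups of sizes $\lfloor|\mathbf Y|/N\rfloor$ or $\lceil|\mathbf Y|/N\rceil$, each using at most $\pi+\min\{\pi,\ \xi^{1/d}\pi+d\}$ files.*

*Proof of Theorem 2(a).* As in [1], let $k$ be the largest integer with $\binom kd\le N$, and split the files into $k$ families of size at most $\lceil n/k\rceil$. The unions of $d$ families cover all tuples. Also
$$N<\binom{k+1}d\le(ek/d)^d.$$
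For $d\ge3$ this follows from $(k+1)(k-1)\le k^2$ and $d!\ge(d/e)^d$, and for $d=2$ it is immediate. Each union therefore has at most $e\kappa+d$ files. Apply Lemma 4 with $\xi=1$. Finally, $N\le M\le(en/d)^d$ implies $d\le e\kappa$. ∎

*Proof of Theorem 2(b).* Put $L=|\mathbf X|/N$. If $d\lceil L\rceil\le\kappa$, any even partition works. So assume $L\to\infty$.

Fix $m>d$ and put $h=\binom md$. Let $Q$ be the least integer with $\binom Qd\ge(h+\frac14)N$, and put $w=\lceil n/Q\rceil$. Then $Q,w\to\infty$, $Q^d=\Theta(N)$, and
$$mw\le(1+o(1))\frac m{m-d}\,\kappa.$$

Call a set of $s$ files, $1\le s\le d$, *heavy* if it lies in more than $|\mathbf X|Q^{-s}w^{-1/2}$ tuples of $\mathbf X$. There are at most $2^dQ^s\sqrt w$ heavy $s$-sets. Let $\mathbf X'$ consist of the tuples of $\mathbf X$ that contain no heavy set.

Take a uniformly random balanced labeling of $[Qw]$. For an $m$-set $H\subseteq[Q]$, let $Z_H$ count the tuples of $\mathbf X'$ that receive $d$ distinct labels, all in $H$. Then
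$$\mathbb EZ_H=|\mathbf X'|\frac{(m)_dw^d}{(Qw)_d}=(1+o(1))\frac h{h+1/4}\cdot\frac{|\mathbf X'|}N.$$
Pairs of disjoint tuples contribute $O(L^2/n)$ to the variance. Pairs that share exactly $s\ge1$ files contribute at most
$$2^d|\mathbf X|\cdot|\mathbf X|Q^{-s}w^{-1/2}\cdot(m/Q)^{2d-s}=o(L^2).$$
By Chebyshev's inequality, $Z_H\ge|\mathbf X'|/N-L/h$ with probability $1-o(1)$.

Rödl's packing has $(1+\frac1{4h}-o(1))N$ blocks. So for some labeling, $N$ of its blocks satisfy this inequality. The tuples that they count form $N$ disjoint *main groups*, each using at most $mw$ files.

Let $\mathbf Y\supseteq\mathbf X\setminus\mathbf X'$ be the rest of $\mathbf X$. It can be split into at most $N$ groups that each use at most $dw$ files, as follows.

- Group $\mathbf Y\cap\mathbf X'$ by label set. This gives at most $Q^{d-1}+\binom Qd-hN=(\frac14+o(1))N$ groups.
- For each $s$, divide the heavy $s$-sets into as few bundles of at most $w$ sets as possible. Each tuple of $\mathbf X\setminus\mathbf X'$ lies within the files of one such bundle together with at most $d-s$ label classes. This gives at most $\sum_{s=1}^d(2^dQ^s/\sqrt w+1)Q^{d-s}=o(N)$ groups.

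Apply Lemma 4 to $\mathbf Y$ with $\xi=1$, and add one resulting group to each main group. Every group now uses at most $(m+2d)w$ files and has at least $L-L/h-1\ge(1-2/h)\lceil L\rceil$ tuples. A second application, with $\xi=2/h$, gives $\delta_{\mathbf X}=1$ at cost at most
$$\big(1+(2/h)^{1/d}\big)(m+2d)w+d.$$
Since $m$ can be arbitrarily large, the theorem follows. ∎

## V. Comparison

The table compares the guarantees for fixed $d$ and growing $N$.

| Result | Task sets | Blind placement | Workers | Cost$/\kappa$ | $\delta_{\mathbf X}$ |
|---|---|---|---|---|---|
| [1] | random, $\varphi\ge\varphi_{\min}$ | yes | $N\le(0.9\sqrt{n/d})^d$ | $4e$ | $5$ |
| Theorem 3 | random, $\varphi\ge\varphi_{\min}$ | yes | $o(n^d)$ | $1+o(1)$ | $1.18$ |
| Theorem 3 | random, $\varphi\gg\varphi_{\min}$ | yes | $o(n^d)$ | $1+o(1)$ | $1+o(1)$ |
| Corollary 1 | all of density at least a fixed $\varphi$ | yes | $o(n^d)$ | $\rho^{1/d}+o(1)$, optimal | $\delta$ |
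| Theorem 2 | all | no | $o(n^d)$ | $1+o(1)$ | $1$ |

The entry $1.18$ holds for large $n$ because $\varphi\ge\varphi_{\min}$ implies $\mu\ge96\ln(2Nn)$.

For example, take $d=2$, $\delta=5$ and $\varphi=1/100$, so that $\rho=47/16$. Asymptotically, fewer than $1.72\,n/\sqrt N$ files per worker serve every task set of density at least one percent. The guarantee of [1] is about $10.87\,n/\sqrt N$ files, for a random task set.

A scheme that fixes the worker of each tuple in advance, as the IC design does, cannot give this guarantee. If $\mathbf X$ is the union of its $\lceil\varphi N\rceil$ largest groups, then $\delta_{\mathbf X}\ge(1-o(1))/\varphi$ in the regime of Corollary 1.

Compared with the average bound of [3], Theorem 2 controls the largest file set and holds for every fixed $d$. Neither [2] nor [3] characterizes the cost of one placement that balances all task sets above a given density.

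## VI. Conclusions

For fixed $d$ and $\delta>1$, and when $1/\varphi\ll K\ll n$, balancing every task set of density at least $\varphi$ without moving files multiplies the cost $n/N^{1/d}$ by asymptotically $\rho(\varphi,\delta)^{1/d}$. At lower densities in the range of Theorem 1(b), the tuples containing a single file become the bottleneck, and the cost is of order $\min\{n,1/\varphi\}$.

Unlike the IC design, our placements are obtained by the probabilistic method and are not explicit. Once a universal placement is fixed, its guarantee involves no randomness, and each assignment can be found by a maximum-flow computation.

## Appendix A. Proof of Lemmas

### A. Proof of Lemma 1

Let $|\mathbf X|\ge\varphi M$, and give each worker capacity $c=\lceil\delta'|\mathbf X|/N\rceil\le\delta|\mathbf X|/N$. Let $\mathbf Y\subseteq\mathbf X$, and let $B$ be the set of workers that hold a tuple of $\mathbf Y$.

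If $|B|<N/\delta'$, then $|\mathbf Y|\le|\mathbf A_B|\le c|B|$. Otherwise $|\mathbf Y|\le|\mathbf X|\le c|B|$. Hall's theorem gives an assignment within the capacities. ∎

### B. Proof of Lemma 2

Put $\psi(x)=\min\{1,\lambda x\}$. We first find labelings such that, for all $f_i:[Q]\to[0,1]$ with means $\alpha_i$,
$$\mathbb E_{v\in V}\prod_if_i(a_i(v))\le\prod_i\psi(\alpha_i)+\gamma\bar\alpha.\tag{8}$$

It suffices to treat indicators of sets $A_i\subseteq[Q]$. Indeed, round all values $f_i(x)$ independently to $0$ or $1$, preserving their means. This preserves the expectation of the left side. By independence and the concavity of $\psi$, it does not increase the expectation of the right side. We may also assume that every $A_i$ is nonempty.

Choose the balanced labelings independently and uniformly. For $J\subseteq[r]$, let $Z_J$ count the $v$ with $a_i(v)\in A_i$ for all $i\in J$, and put $\mu_J=|V|\prod_{i\in J}\alpha_i$. Any $k$ given elements are all counted with probability at most $(\mu_J/|V|)^k$. Hence $\mathbb E\binom{Z_J}k\le\mu_J^k/k!$, and so $\mathbb Ez^{Z_J}\le e^{(z-1)\mu_J}$ for $z\ge1$. Since $z-1\le z\ln z$, Markov's inequality gives
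$$\Pr[Z_J\ge z\mu_J+u]\le z^{-u}\qquad(z\ge1,\ u\ge0).\tag{9}$$
As $\ln(1/\gamma)=O(r)$ and $r\ge2$, there is a constant $\alpha_0\in(0,1/e]$ with $\alpha_0^{(r-1)/2}\le\gamma/2$.

*Sets with $\bar\alpha\le\alpha_0$.* Let $s=\sum_i|A_i|=\bar\alpha rQ$. Use (9) with
$$J=[r],\qquad z=\bar\alpha^{-(r-1)/2},\qquad u=\frac{\gamma\bar\alpha|V|}2=\frac{\gamma ws}{2r}.$$
Since $\mu_J\le|V|\bar\alpha^r$, we have $z\mu_J\le u$. So (8) fails with probability at most $z^{-u}\le\bar\alpha^{\gamma ws/8}$. For each $s$ there are at most $(e/\bar\alpha)^s\le\bar\alpha^{-2s}$ choices of the sets. The total failure probability is at most $\sum_{s\ge1}e^{-(\gamma w/8-2)s}=o(1)$.

*Sets with $\bar\alpha>\alpha_0$.* Let $J=\{i:\alpha_i<1/\lambda\}$ and $k=|J|$. If $k=0$, then (8) is trivial. Otherwise it follows from
$$Z_J\le\lambda^k\mu_J+\gamma\alpha_0|V|.\tag{10}$$
We prove (10) for all nonempty $J$ and all nonempty sets $(A_i)_{i\in J}$ at once. Note that $\mu_J\ge wQ^{-k}$ and $\lambda^k-\lambda^{k/2}\ge\sqrt\lambda-1$. By (9) with $z=\lambda^{k/2}$, a given choice violates (10) with probability at most
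$$\exp\big(-c_0k(wQ^{-k}+\gamma wQ)\big),$$
where $c_0>0$ is a constant.

There are at most $(er2^Q/k)^k$ choices with $|J|=k$. So the union bound succeeds if, uniformly in $k$,
$$\frac{wQ^{-k}+\gamma wQ}{Q+\ln(r/k)}\to\infty.$$
If $r/k\le Q$, this follows from $\gamma w\to\infty$. Otherwise $Q^k\le\exp(r\ln Q/Q)=w^{o(1)}$, so $wQ^{-k}\ge\sqrt w\gg\ln r$, while still $\gamma wQ\gg Q$. This establishes (8).

*From one coordinate to $d$.* We show by induction on $s$ that functions on $[Q]^s$ satisfy the analogue of (2) with right side $\lambda^{sr}\prod_i\alpha_i+(2^s-1)\gamma\bar\alpha$. The case $s=0$ is trivial.

Let $g_i$ be the average of $f_i$ over its first coordinate. Fix $v_2,\dots,v_s$, apply (8) to $v_1$, and then average over $v_2,\dots,v_s$. Since the labelings are balanced, the result is
$$\mathbb E\prod_i(\psi\circ g_i)\big(a_i(v_2),\dots,a_i(v_s)\big)+\gamma\bar\alpha.$$
Each $\psi\circ g_i$ is $[0,1]$-valued and has mean at most $\lambda\alpha_i$. The induction hypothesis and $\lambda(2^{s-1}-1)+1\le2^s-1$ finish the proof. ∎

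### C. Proof of Lemma 3

Color the sets $\sigma$ independently, with probabilities $\theta,p,\dots,p$. All limits here are as $C\to\infty$. Fix $i$ and drop it from the notation. The functions $u$ and $U$ are bounded independently of $C$. We show that each property holds with probability $1-o(1)$.

Property 1 is the law of large numbers.

For property 2, condition on $\chi(\sigma)$. Then $\mathbb E_{H\supseteq\sigma}U(H)$ has mean $u(\sigma)$. Recoloring a set $\tau$ with $|\tau\setminus\sigma|=s\ge1$ changes it by $O(C^{-s})$, and there are $O(C^s)$ such sets. So the squared changes sum to $O(1/C)$. By McDiarmid's inequality [12], a deviation of $\zeta$ has probability $e^{-\Omega(C)}$, and a union bound over $\sigma$ applies. Since $\zeta$ is arbitrary in these two arguments, we may also assume that $\mathbb Eu$ and $\mathbb EU$ are $1+o(1)$.

For property 3, put
$$W(\sigma,\tau)=\mathbb E_{H\supseteq\sigma\cup\tau}U(H)-u(\sigma)u(\tau)$$
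for disjoint $\sigma,\tau$, and $W=0$ otherwise. Let
$$\Gamma=\mathbb E_{\sigma,\sigma',\tau,\tau'}\,W(\sigma,\tau)W(\sigma,\tau')W(\sigma',\tau)W(\sigma',\tau')\ge0.$$
Expand each factor using its own random set $H$. With probability $1-O(1/C)$, the four $d$-sets and the four sets of added points are pairwise disjoint. In that case, given the colors of $\sigma,\sigma',\tau,\tau'$, the four factors depend on disjoint collections of colors and have mean zero. So $\Gamma$ has expectation $O(1/C)$ over the coloring, and $\Gamma=o(1)$ with probability $1-o(1)$.

Given $g$, put $\tilde g=g-\mathbb E[ug]$. Then $|\tilde g|\le2$ and $\mathbb E[u\tilde g]=o(1)$. Two applications of the Cauchy–Schwarz inequality give
$$\big|\mathbb E\,W(\sigma,\tau)\tilde g(\sigma)\tilde g(\tau)\big|\le4\Gamma^{1/4}.$$
Two independent $d$-subsets of $H$ meet with probability at most $d^2/m$. Separating intersecting pairs from disjoint pairs, we obtain, uniformly in $g$,
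$$\mathbb E_H\big[U\,(\mathbb E_{\sigma\subseteq H}\tilde g)^2\big]\le\frac{4d^2}m\,\mathbb EU+4\Gamma^{1/4}+(\mathbb E[u\tilde g])^2+O(1/C)=\frac{4d^2}m+o(1).$$
One more application of Cauchy–Schwarz gives $\mathbb E_H[\omega U\,\mathbb E_{\sigma\subseteq H}\tilde g]\le3d/\sqrt m$, which is property 3. ∎

### D. Proof of Lemma 4

Initially all groups are active. While at least two are active, let $\ell$ be the floor of their average size. Choose a smallest active group, of size $y\le\ell$, and a different largest one, the *donor*, of size at least $\ell$. Move $\ell-y$ tuples from the donor to the smallest group, and retire the latter.

The average active size stays between $\lfloor|\mathbf Y|/N\rfloor$ and $\lceil|\mathbf Y|/N\rceil$, so all final sizes are as required. The donor keeps at least $y$ tuples, so the assumed lower bound on the active sizes persists. Each move therefore takes at most a fraction $\xi$ of the donor's tuples.

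A group receives tuples only when it retires, so the donor uses at most $\pi$ files. Pad these to exactly $\pi$ elements, and choose a random subset of size $s=\min\{\pi,\lceil\xi^{1/d}\pi\rceil+d-1\}$. It contains each tuple of the donor with probability $(s)_d/(\pi)_d\ge\xi$. Hence the tuples to be moved can be chosen within some $s$ files. ∎

## Appendix B. Converse Bounds and Random Task Sets

### A. Proof of the Lower Bounds in Theorem 1

Take a universal placement of cost $\pi$, and put $L=\lceil\varphi M/N\rceil$. We claim that
$$|\mathbf A_B|\le\delta L|B|\qquad\text{whenever }|B|<N/\delta.\tag{11}$$
Choose $\mathbf X$ of size $\min\{M,NL\}\ge\varphi M$ that contains $\min\{|\mathbf A_B|,NL\}$ tuples of $\mathbf A_B$. These must be assigned within $B$. So $\min\{|\mathbf A_B|,NL\}\le\delta L|B|<NL$, which proves (11).

Taking $B=\emptyset$ shows that every tuple has a holder. The average number of holders of a tuple is at most $N\binom\pi d/M\le x$, where $x=N(\pi/n)^d$. In particular, $x\ge1$.

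Fix $0<\beta<1/\delta$, and put each worker in $B$ independently with probability $\beta$. A tuple with $k$ holders is confined to $B$ with probability $\beta^k$. Jensen's inequality gives $\mathbb E|\mathbf A_B|\ge MF_\beta(x)$. Combining this with (11) and Hoeffding's bound on $\Pr[|B|\ge N/\delta]$ yields
$$F_\beta(x)\le\delta\beta\frac{NL}M+e^{-2(1/\delta-\beta)^2N}.\tag{12}$$

*Part (a).* By (3), $NL/M=(1+o(1))\varphi$. By (1), $\ln(1/\varphi)=o(N)$, so the last term of (12) is $o(\varphi)$. Since $\delta\beta<1$, eventually $F_\beta(x)\le\varphi$, and therefore $x\ge\rho(\varphi,1/\beta)$.

Pass to a subsequence with $\varphi\to\varphi_0$. The ratio $\rho(\varphi,1/\beta)/\rho(\varphi,\delta)$ tends to its value at $\varphi_0$ if $\varphi_0>0$, and to $\ln\delta/\ln(1/\beta)$ if $\varphi_0=0$. Both limits tend to $1$ as $\beta\uparrow1/\delta$. Hence $x\ge(1-o(1))\rho$, that is, $\pi\ge(1-o(1))K$.

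*Part (b).* Here $NL\le2\varphi M$. With $\beta=1/(4\delta)$, inequality (12) gives
$$(4\delta)^{-x}\le2\max\{\varphi,\,e^{-N/\delta^2}\}.$$
Together with $x\ge1$ and (1), this gives $x=\Omega(\min\{\rho,N\})$. So $\pi=\Omega(\min\{K,n\})$.

Next, some file is stored by a set $B$ of at most $N\pi/n$ workers. All $dM/n$ tuples containing that file are confined to $B$. If $\pi<n/\delta$, then (11) gives $dM/n\le2\delta\varphi M\pi/n$. Thus
$$\pi\ge\min\Big\{\frac n\delta,\ \frac d{2\delta\varphi}\Big\}.$$
The two bounds together prove part (b). ∎

### B. Proof of Theorem 3

*Part (a).* Corollary 1 with $\varphi=1$ gives a placement of cost $(1+o(1))\kappa$ in which every tuple has a holder. Fix one holder for each tuple. Each load is then binomial, with mean at most a common value $\mu'$ satisfying $\mu\le\mu'=(1+o(1))\mu$.

Put $y=\sqrt{3\ln(2Nn)/\mu}\le1$. By Chernoff's bound, some load exceeds $(1+y)\mu'$ with probability at most $Ne^{-y^2\mu/3}=1/(2n)$. Also, $|\mathbf X|<(1-N^{-1/2})N\mu$ with probability at most $e^{-\mu/2}\le1/(2n)$. Outside these two events, $\delta_{\mathbf X}\le1+y+o(1)$.

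*Part (b).* The placement of part (a) gives the upper bound. For the lower bound, fix $\varepsilon\in(0,1)$ and put $s=\lfloor(1-\varepsilon)\kappa\rfloor$. A set of $s$ files contains at most $(1-\varepsilon)M/N$ tuples. By Chernoff's bound, more than $(1-\varepsilon/2)\mu$ of them lie in $\mathbf X$ with probability $e^{-\Omega(\mu)}$.

There are $e^{O(\kappa\ln N)}$ such sets, and $\mu=\Theta(\varphi\kappa^d)\gg\kappa\ln N$. So with probability $1-o(1)$, none of them contains more than $(1-\varepsilon/2)\mu$ tuples of $\mathbf X$, while $|\mathbf X|>(1-\varepsilon/2)N\mu$. Then no $N$ such sets cover $\mathbf X$, and $\pi^\star_{\mathbf X}>s$. ∎

## References

[1] J. Maheri, K. K. K. Namboodiri and P. Elia, "Universal and asymptotically optimal data and task allocation in distributed computing," arXiv:2601.05873, 2026.

[2] J. Maheri, K. K. K. Namboodiri and P. Elia, "Order optimal task allocation in distributed computing via interweaved cliques," in *Proc. IEEE ISIT*, 2026.

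[3] A. Yakunin, A. Kupavskii, A. Sushin and S. Moiseev, "Near-optimal edge partitioning via intersecting families," arXiv:2505.18026, 2025.

[4] V. Rödl, "On a packing and covering problem," *European J. Combin.*, vol. 6, 1985.

[5] N. Pippenger and J. Spencer, "Asymptotic behavior of the chromatic index for hypergraphs," *J. Combin. Theory Ser. A*, vol. 51, 1989.

[6] P. E. Haxell and V. Rödl, "Integer and fractional packings in dense graphs," *Combinatorica*, vol. 21, 2001.

[7] J. Radhakrishnan and A. Ta-Shma, "Bounds for dispersers, extractors, and depth-two superconcentrators," *SIAM J. Discrete Math.*, vol. 13, 2000.

[8] V. L. Alev and U. A. First, "Hypergraph samplers: Typical and worst case behavior," arXiv:2601.20039, 2026.

[9] N. Nisan and D. Zuckerman, "Randomness is linear in space," *J. Comput. System Sci.*, vol. 52, 1996.

[10] A. J. Walker, "An efficient method for generating discrete random variables with general distributions," *ACM Trans. Math. Software*, vol. 3, 1977.

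[11] P. Beame, P. Koutris and D. Suciu, "Skew in parallel query processing," in *Proc. ACM PODS*, 2014.

[12] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989.
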